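# Maximum Margin Aligns the Layers of Deep ReLU Classifiers Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

In a deep linear network, weight decay makes the singular vectors of adjacent layers coincide. For nonlinear networks, this exact ("Level-3") alignment has been argued to be generically obstructed, and the available positive results are approximate or need special structure. We prove that it is the rule for optimal ReLU classifiers. On every finite classification problem, every wide network that attains unit margin with least weight norm, with biases unpenalized, is exactly Level-3 aligned and of rank one at all but boundedly many interfaces. The bound depends only on the sample size and the relative separation between classes. It is independent of depth, width and dimension, and nothing is assumed about the geometry within a class. Consequently the optimal normalized margin is exactly constant beyond a finite depth. The main difficulty is that samples of one class may collapse onto each other at arbitrary rates. We control this with an almost conserved quantity, a convexity inequality and a Łojasiewicz bootstrap.

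## 1 Introduction

Adjacent layers of trained networks tend to share singular directions. For linear networks the reason is known: stationarity under weight decay gives $W_lW_l^\top=W_{l+1}^\top W_{l+1}$. For ReLU networks, rescaling symmetry gives only the diagonal of this identity [3]. Xiao, Sui and Ruan [1] grade the possibilities into nested subspaces (Level 1), equal subspaces (Level 2) and equal singular bases (Level 3). They argue that a commutator created by the activation generically blocks Level 3. This leaves open which level an optimal nonlinear classifier actually reaches.

We answer this for the maximum-margin problem, the usual idealization of cross-entropy training with vanishing weight decay [13]. The answer is Level 3, with no error term, at all but a depth-independent number of interfaces.

Norm estimates show easily that most layers of a very deep optimum are *nearly* of rank one. They allow a tail of smaller and smaller defects running through the whole network. Classification has a natural source for such a tail. Samples of one class can approach each other without meeting, and each layer might profit from a small misalignment adapted to what remains of their difference. We therefore cannot assume that the hidden representations stay separated.

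Our contributions are the following.

**(1) Exact alignment** (Theorem 4.1). Every maximum-margin network is Level-3 aligned outside a bounded set of interfaces, for any number of classes.

**(2) Finite optimal depth** (Corollaries 4.2 and 4.3). The optimal margin stops changing at a finite depth. For two classes, exact within-class collapse is then globally optimal.

**(3) Rigidity in the presence of collapse** (Theorems 5.2 and 5.4). We give conditions under which approximate alignment becomes exact, uniformly over all scales at which samples may cluster.

## 2 Related Works

**Exact alignment.** Ji and Telgarsky [2] prove that gradient descent aligns deep linear classifiers. Le and Jegelka [4] extend this to linear layers and to submatrices with stable activation patterns inside nonlinear networks. Ergen and Pilanci [5] obtain aligned ReLU optima for whitened or rank-one data. Nyström [6] derives commutator identities for nonlinear networks and proves decay under additional hypotheses. We assume nothing about activation patterns or the linear structure of the data.

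**Approximate low rank.** Golowich, Rakhlin and Shamir [7] observe that a bounded product of Frobenius norms forces a layer close to rank one. The closest results to ours are by Timor, Vardi and Shamir [8] and by Jacot [9]. The former bound an average stable rank of bias-free binary maximum-margin networks by about two. The latter bounds the summed squared distance of the layers from a chain of partial isometries, with penalized biases and under a condition on the Jacobian rank. Our proof starts from estimates of this kind. They do not make any defect vanish.

**Representation cost and depth.** The finite-width reduction we use is due to Jacot, Golikov, Hongler and Gabriel [10]. Testing optimality by adding a neuron comes from convex neural networks [11]. Nakhleh and Nowak [12] show that depth enlarges the univariate path-norm ball by at most a constant factor. Our saturation result concerns finite samples in any dimension and is an equality.

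**Neural Collapse.** Within-class collapse was documented by Papyan, Han and Donoho [14]. Súkeník, Mondelli and Lampert [15] show that low-rank bias competes with deep collapse in the unconstrained features model. We optimize the whole network on fixed inputs.

## 3 Alignment Levels and the Margin Problem

A network of depth $L$ computes $f_\theta=z_L$, where
$$h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(z_l)=\max(z_l,0).$$
Write $z_{l,i},h_{l,i}$ for the values at $x_i$, and put $\Pi(\theta)=\prod_l\|W_l\|_F$. The map $f_\theta$ is $\Pi(\theta)$-Lipschitz.

The inputs $x_1,\dots,x_n$ carry labels $y_i$, not all equal. Let $\mathrm{diam}$ be their diameter, and let $\mathrm{sep}>0$ be the least distance between inputs with different labels. We study
$$\text{minimize }\sum_{l=1}^L\|W_l\|_F^2\quad\text{subject to}\quad \mathrm{mar}(\theta):=\min_i\min_{y\ne y_i}\big(f_\theta(x_i)_{y_i}-f_\theta(x_i)_y\big)\ge1.\tag{1}$$
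By homogeneity and the AM–GM inequality, a solution has equal layer norms and maximizes $\mathrm{mar}/\Pi$. Let $\gamma_L$ be the supremum of this ratio over all widths.

**Definition 3.1 (Aligned interface).** Interface $l$ is *aligned* if $W_l=\beta uw^\top$ and $W_{l+1}=\beta au^\top$ for some $\beta>0$ and unit vectors $u,w,a$.

This is Level 3 of [1], together with rank one and $W_lW_l^\top=W_{l+1}^\top W_{l+1}$.

**Proposition 3.2 (Width and margin).**

(a) Every network can be replaced by one of the same depth, with hidden widths at most $n^2$ and the same outputs on $n$ given points. The new $l$-th matrix has the nonzero singular values of $W_l$ restricted to $\mathrm{span}\{h_{l-1,i}-h_{l-1,i'}\}$.

(b) For $L\ge2$, the value $\gamma_L$ is attained and $\gamma_L\ge\mathrm{sep}/(3n^4)$.

*Proof in Appendix A.1.*

## 4 Exact Alignment at Maximum Margin

**Theorem 4.1 (Exact alignment).** There is a number $K^*$, depending only on $n$ and $\mathrm{diam}/\mathrm{sep}$, with the following property. For every $L\ge2$ and all hidden widths at least $n^2$, every global solution of (1) is aligned at all but at most $K^*$ interfaces. *Proof in Appendix D.*

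Exceptions cannot be avoided altogether. A fully aligned network moves monotonically along a line as a function of one projection, so it cannot fit alternating labels on collinear inputs.

**Corollary 4.2 (Depth saturates).** There is $L_0=L_0(n,\mathrm{diam}/\mathrm{sep})$ such that $\gamma_L=\gamma_{L_0}$ for all $L\ge L_0$. *Proof in Appendix D.*

**Corollary 4.3 (Exact collapse is optimal).** For two classes and $L\ge L_0+2$, some solution of (1) has a last hidden layer that is constant on each class. *Proof in Appendix D.*

**Example 4.4 (A nonzero commutator at an aligned optimum).** Put $-2,-1$ in one class and $1$ in the other. Let each hidden layer compute
$$t\mapsto\tfrac12\sigma(t+3)+\tfrac12\sigma(t+1)-2,$$
using $u=(1,1)^\top/\sqrt2$, and output $(t,-t)/\sqrt2$. Then $\Pi=1$ and the margin is $\sqrt2$. This ratio is optimal, by the Lipschitz bound at the inputs $\pm1$.

Every interface is aligned.  Yet the mean squared activation derivative is $\mathrm{diag}(1,\frac13)$, taking $\sigma'(0)=0$, and it does not commute with the projector $uu^\top$. The first two samples also approach each other like $2^{-l}$. So optimal classifiers need not keep their samples separated.

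## 5 Rigidity of Nearly Isometric Layers

### 5.1 Windows

Fix $n$ and $\Delta\in(0,1]$, and put $\Lambda=4/\Delta$. All constants in this section depend only on $n$ and $\Delta$.

A *profile* is a nonconstant list $(t_i)$ of at most $n+2$ reals, of diameter at most $4$, whose distinct values differ by at least $\Delta$. The indices attaining the minimum form the *left end*, and those attaining the maximum form the *right end*. All others are *interior*. The profile is *sharp* if each end is a single index. A list of vectors is *$\eta$-close* to the profile if each pairwise distance is within $\eta$ of $|t_i-t_{i'}|$.

**Definition 5.1 (Window).** An *$\eta$-window* is a network $\theta$ of some depth $N$, with all $\|W_l\|_F=1$, whose inputs and outputs are $\eta$-close to one profile, and such that
$$\Pi(\theta')+\Lambda\max_i\|f_{\theta'}(x_i)-f_\theta(x_i)\|\ge1\tag{2}$$
for every $\theta'$ of depth $N$ and any widths. It is *mergeable* if (2) still holds with $f_\theta(x_{\pi(i)})$ in place of $f_\theta(x_i)$, for every map $\pi$ with $t_{\pi(i)}=t_i$.

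Distances never increase along a window, so consecutive layers of a mergeable window form a mergeable window. Appendix D cuts a normalized solution of (1) into boundedly many such windows.

### 5.2 Why Interior Collapse Cannot Sustain Misalignment

**Theorem 5.2 (Sharp windows).** There are $\eta_0>0$ and $K_0$ such that every $\eta_0$-window with a sharp profile has at most $K_0$ unaligned interfaces. *Proof in Appendix B.*

Interior samples may be arbitrarily close here. Each kink position has a slack that is almost constant across depth, and convexity of ReLU bounds the misalignment by these slacks. If the resulting bound is positive, the collapsing clusters soon become negligible compared with it. A second variation then lowers the norm.

For inputs $x_i$ and targets $\hat y_i$, put
$$J(\theta)=\Pi(\theta)+\Lambda\max_i\|f_\theta(x_i)-\hat y_i\|,$$
and let $J_N$ be its infimum at depth $N$.

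**Corollary 5.3 (Penalized fitting).** There are $\eta_1>0$ and $K\ge4$ with the following property. Suppose that inputs and targets are $\eta_1$-close to a sharp profile, that $N\ge K$, and that $J_N\le1$.

(a) Minimizers exist. After its layers are normalized, each is an $\eta_0$-window, and one of $W_2,\dots,W_K$ has rank one.

(b) $J_K\le J_N$.

*Proof in Appendix B.7.*

### 5.3 Why Collapse at the Ends Is Harmless

At the ends, neurons carrying a fixed share of the norm can remain nonlinear forever, as in Example 4.4. We show that their work can be postponed to two scalar layers. The resulting error is bounded by a product of many alignment defects, which suffices for a bootstrap.

**Theorem 5.4 (Mergeable windows).** There are $\eta_2>0$ and $K_2$ such that every mergeable $\eta_2$-window, on at most $n$ points and with profile diameter at most $2$, has at most $K_2$ unaligned interfaces. If its depth $N$ exceeds $K_2$, it contains a rank-one matrix, and some $\theta'$ of depth $N-1$ satisfies
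$$\Pi(\theta')+\Lambda\max_i\|f_{\theta'}(x_i)-f_\theta(x_{\pi(i)})\|\le1$$
for some $\pi$ with $t_{\pi(i)}=t_i$. *Proof in Appendix C.*

## 6 Discussion and Limitations

The results concern global optima with a hard margin and unpenalized biases. We do not show that gradient descent finds these optima, and we do not cover cross-entropy at a fixed positive weight decay. The constant $K^*$ is not explicit, and the proof makes it very large, so there is no numerical prediction at practical depths.

We also do not locate the exceptional interfaces. The last interface, which is the focus of the commutator analysis in [1], may be one of them.

## 7 Conclusion

Nonlinearity obstructs Level-3 alignment at only boundedly many interfaces of a maximum-margin ReLU classifier. Everywhere else, the matrix identity known from linear networks holds exactly. A finite classification problem therefore determines a finite depth beyond which further layers do not change its optimal margin.

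## References

[1] J. Xiao, X. Sui, C. Ruan. Flag varieties: a geometric framework for deep network alignment. arXiv:2605.09861.

[2] Z. Ji, M. Telgarsky. Gradient descent aligns the layers of deep linear networks. ICLR 2019.

[3] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS 2018.

[4] T. Le, S. Jegelka. Training invariances and the low-rank phenomenon: beyond linear networks. ICLR 2022.

[5] T. Ergen, M. Pilanci. Revealing the structure of deep neural networks via convex duality. arXiv:2002.09773.

[6] K. Nyström. A commutator framework for selective spectral alignment in deep neural networks. arXiv:2608.22910.

[7] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT 2018.

[8] N. Timor, G. Vardi, O. Shamir. Implicit regularization towards rank minimization in ReLU networks. arXiv:2201.12760.

[9] A. Jacot. Bottleneck structure in learned features: low-dimension vs regularity tradeoff. arXiv:2305.19008.

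[10] A. Jacot, E. Golikov, C. Hongler, F. Gabriel. Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity. NeurIPS 2022.

[11] F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR 18, 2017.

[12] J. Nakhleh, R. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.

[13] C. Wei, J. Lee, Q. Liu, T. Ma. Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. NeurIPS 2019.

[14] V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS 117, 2020.

[15] P. Súkeník, M. Mondelli, C. Lampert. Neural collapse versus low-rank bias: is deep neural collapse really optimal? arXiv:2405.14468.

[16] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[17] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

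# Supplementary Information

For an $\eta$-window, the constants $c,C$ and those in $O(\cdot)$ depend only on $n,\Delta$. The symbol $o(1)$ tends to zero with $\eta$, uniformly in depth, widths, layer and neuron, and $o(X)$ means $o(1)X$. We always take $\eta$ small. Write $\kappa_l$ for the second singular value of $W_l$.

On a bounded set, an identity neuron is a ReLU with a large bias. A scalar signal can therefore pass through any number of extra layers, or be clipped to an interval in two layers, without changing $\Pi$.

## A Preliminaries

### A.1 Proof of Proposition 3.2

(a) In a hidden layer, consider the pair of Gram matrices of the centered preactivations and centered activations. It is a sum over neurons in a space of dimension $n(n-1)$. By Carathéodory's theorem for cones, we can rescale the neurons by nonnegative factors, at most $n(n-1)$ of them nonzero, and preserve both matrices.

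Equal Gram matrices give isometries between the old and new spans of centered vectors. Transport the restricted $W_l$ by these isometries, extend it by zero, and choose the biases to restore the means.

A neuron whose preactivations all have one strict sign can be shifted until one of them is zero, with compensation in the next bias. Thus bounded weights, inputs and outputs allow bounded biases. This gives the compactness needed for all existence claims in the paper.

(b) The input differences span a space of dimension at most $n$. A uniform unit vector $v$ in it satisfies $\Pr(|\langle v,e\rangle|\le s)\le s\sqrt n$ for each unit $e$ in that space. By a union bound, some $v$ keeps a fraction $n^{-3}$ of every distance.

Interpolate the one-hot labels piecewise linearly in $\langle v,x\rangle$. The slopes have norm at most $\sqrt2n^3/\mathrm{sep}$. One hidden layer realizes this function with $\Pi$ equal to the sum of the norms of the slope changes, which is at most $3n^4/\mathrm{sep}$. Precede it by scalar identity layers. ∎

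### A.2 Multipliers

We may assume that each neuron of a window has zero preactivation at some sample, called its *kink*. If all its preactivations have one sign, shift it as above. Otherwise, suppose $0=\alpha z^-+(1-\alpha)z^+$ lies between consecutive values $z^-<z^+$. On the sample,
$$\sigma(z)=\alpha\sigma(z-z^-)+(1-\alpha)\sigma(z-z^+).$$
Split the neuron accordingly, scaling incoming and outgoing weights by $\sqrt\alpha$ and $\sqrt{1-\alpha}$. This preserves outputs, nonzero singular values and the set of aligned interfaces.

**Lemma A.1.** There are vectors $\delta_{l,i}$ and diagonal matrices $D_{l,i}\in\partial\sigma(z_{l,i})$ with $\sum_i\|\delta_{l,i}\|\le\Lambda$ and
$$\sum_i\delta_{l,i}=0,\qquad W_l=\sum_i\delta_{l,i}h_{l-1,i}^\top,\qquad\delta_{l,i}=D_{l,i}W_{l+1}^\top\delta_{l+1,i}\quad(l<N),\tag{A.1}$$
$$\Big\|\sum_i\delta_{l+1,i}\,\sigma(\langle w,h_{l-1,i}\rangle+b)\Big\|\le\|w\|\qquad\text{for all }w,b.\tag{A.2}$$

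*Proof.* Fix finitely many test neurons. Each adds $\beta a\,\sigma(\langle w,h_{l-1}\rangle+b)$ to $z_{l+1}$, where $a,w$ are unit vectors and $\beta\ge0$ is a variable. Since $s\le e^{(s^2-1)/2}$, condition (2) shows that the window, with all $\beta=0$, minimizes
$$\exp\Big(\tfrac12\sum_l(\|W_l\|_F^2-1)+\sum\beta\Big)+\Lambda\max_i\|z_{N,i}-f_\theta(x_i)\|.$$

Treat $z,h$ as variables and the layer equations as constraints. By Clarke's multiplier rule for locally Lipschitz programs [16, Theorem 6.1.1], some nontrivial Lagrangian is stationary on $\{\beta\ge0\}$. The multiplier of the objective is nonzero, since otherwise backward recursion makes all multipliers zero. Normalize it to one.

Stationarity gives (A.1) and the norm bound at layer $N$. That bound propagates backward because $\|W_l\|\le1$. The variables $\beta$ give (A.2) for the chosen tests. The admissible pairs $(\delta,D)$ form a compact set, so one pair works for all tests. ∎

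By (A.1) and $h=Dz$, the incoming and outgoing weights of each neuron have equal norms. Discard neurons for which both vanish. For neuron $j$ in layer $l$, write these weights as $\sqrt{m_j}\,w_j$ and $\sqrt{m_j}\,a_j$ with unit vectors $w_j,a_j$. The *masses* $m_j$ sum to one in each layer. Put
$$\zeta_j(i)=z_{l,i}[j]/\sqrt{m_j},\qquad\varphi_j(i)=h_{l,i}[j]/\sqrt{m_j},\qquad\beta_{ji}=D_{l,i}[j]\langle a_j,\delta_{l+1,i}\rangle.$$
For $k$ in layer $l-1$, put $\rho_{jk}=W_l[j,k]/\sqrt{m_jm_k}$. Then
$$\sum_i\beta_{ji}=0,\quad w_j=\sum_i\beta_{ji}h_{l-1,i},\quad\rho_{jk}=\sum_i\beta_{ji}\varphi_k(i),\quad a_j=\sum_i\delta_{l+1,i}\varphi_j(i).\tag{A.3}$$

### A.3 The One-Dimensional Model

For two samples, $h_{l,i}-h_{l,i'}=G(z_{l,i}-z_{l,i'})$, where the *gate* $G$ is diagonal with entries in $[0,1]$. Any gate satisfies $\|e-Ge\|^2\le\|e\|^2-\|Ge\|^2$. Since every layer is $\eta$-close to the profile, there are unit vectors $u_l$ with
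$$z_{l,i}-z_{l,i'}=(t_i-t_{i'})u_l+o(1),\qquad h_{l,i}-h_{l,i'}=(t_i-t_{i'})u_l+o(1).\tag{A.4}$$
As $\|W_l\|_F=1$, it follows that $W_l=u_lu_{l-1}^\top+o(1)$.

By (A.3), $w_j=\pm u_{l-1}+o(1)$. Where the sign is negative, negate the coordinate of that neuron, so that its activation becomes $\min(\cdot,0)$. Call such neurons *ceilings* and the others *floors*. Relations (A.1)–(A.4) are unchanged.

Let $\omega_j$ be the profile value at the kink. Put $\chi_j=\max(\cdot,\omega_j)$ for a floor and $\chi_j=\min(\cdot,\omega_j)$ for a ceiling. Then
$$w_j=u_{l-1}+o(1),\qquad\zeta_j(i)=t_i-\omega_j+o(1),\qquad\varphi_j(i)=\chi_j(t_i)-\omega_j+o(1).$$
In particular, $u_l=(\sqrt{m_j})_j+o(1)$. A floor $j$ and a ceiling $k$ *conflict* if $\omega_k\le\omega_j$. Define
$$M_l(\chi)=\sum_i\langle u_{l+1},\delta_{l+1,i}\rangle\chi(t_i).$$
By (A.1), $M_l(1)=0$ and $M_l(\mathrm{id})=1+o(1)$. Hence
$$M_l(\max(\cdot,\omega))+M_l(\min(\cdot,\omega))=1+o(1).\tag{A.5}$$

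**Lemma A.2.** In each hidden layer, the neurons with interior kinks have total mass $o(1)$. In layers $l\le N-2$,
$$M_l(\chi_j)=1+o(1),\qquad a_j=u_{l+1}+o(1).$$
For neurons in two consecutive such layers, $\rho_{jk}=o(1)$ if they conflict, and $\rho_{jk}=1+o(1)$ otherwise.

*Proof.* An interior kink shortens the increment of $\zeta_j$ between the two ends by at least $\Delta-o(1)$. So (A.4) gives the mass bound.

A floor with its kink at the right end, or a ceiling with its kink at the left end, does the same. Thus $D_{l,i}u_l=u_l+o(1)$ for interior $i$, and
$$\delta_{l,i}=\langle u_{l+1},\delta_{l+1,i}\rangle u_l+o(1).$$
The sums of $\delta_{l,i}$ over the two ends are determined by the interior terms, through $\sum_i\delta_{l,i}=0$ and $\sum_it_i\delta_{l,i}=u_l+o(1)$. Therefore, for bounded $\chi$ and $l\le N-2$,
$$\sum_i\delta_{l+1,i}\chi(t_i)=M_l(\chi)u_{l+1}+o(1),\qquad M_l(\chi)=M_{l+1}(\chi)+o(1).$$
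By (A.2), both terms in (A.5) are at most $1+o(1)$, so both are at least $-o(1)$. Since $a_j=M_l(\chi_j)u_{l+1}+o(1)$ is a unit vector, the second claim follows.

Finally, when $t_i\ne\omega_j$, the entry $D_{l,i}[j]$ equals $\chi_j'(t_i)$. Hence
$$\rho_{jk}=\sum_i\beta_{ji}\big(\chi_k(t_i)-\chi_k(\omega_j)\big)+o(1)=M_l(\chi_k\circ\chi_j)+o(1).$$
The composition is constant in case of conflict. Otherwise it is $\chi_j$, $\chi_k$ or $\chi_j+\chi_k-\mathrm{id}$. ∎

## B Proof of Theorem 5.2 and Corollary 5.3

### B.1 The Alignment Defect

Let the profile be sharp. By (A.3), no neuron vanishes on all samples. So a neuron with its kink at an end is linear on the sample, and we call it *full*. The remaining neurons are *proper* and have total mass $o(1)$.

Fix $l\le N-2$. Suppose a matrix $T=u_{l+1}u_{l-1}^\top+o(1)$ satisfies $Tw_j=a_j+O(\xi)$ and $T^\top a_j=w_j+O(\xi)$. Then every neuron $k$ of the same layer satisfies
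$$1-a_k^\top Tw_k=(\tfrac12+o(1))\big(\|a_k-a_j\|^2+\|w_k-w_j\|^2\big)+O(\xi).\tag{B.1}$$
Indeed, expand around $(a_j,w_j)$. The linear terms give the squared distances. The bilinear term is of smaller order, because a difference $v$ of unit vectors near $u$ has $\langle u,v\rangle=o(\|v\|)$.

By (A.3), this applies with $\xi=0$ to $T_*=\sum_i\delta_{l+1,i}h_{l-1,i}^\top$ and any full neuron. Thus all full neurons of a layer share one pair $(a_*,w_*)$. Define
$$r_j^2=\|a_j-a_*\|^2+\|w_j-w_*\|^2,\qquad V_l=\sum_jm_jr_j^2.$$
Then $\kappa_l,\kappa_{l+1}\le\sqrt{V_l}$. If $V_l=0$, interface $l$ is aligned with $u=(\sqrt{m_j})_j$. We show that $V_l=0$ outside a bounded set of layers.

### B.2 Clusters

For a pair of samples, put $e_l=z_{l,i}-z_{l,i'}$. Suppose $\|e_l\|>2\kappa_l\|e_{l-1}\|$. The component of $e_l$ orthogonal to the top left singular vector of $W_l$ then has norm less than $\|e_l\|/2$. After swapping the samples if necessary,
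$$\langle u_l,e_l\rangle\ge\tfrac12\|e_l\|>0.\tag{B.2}$$
Every gate equals one on full neurons. So (B.2) implies that all coordinates of $e_{l+1}$ are positive, and that $e_{l+1}=\langle u_l,e_l\rangle u_{l+1}+o(\|e_l\|)$. By induction, (B.2) and positivity hold in every later hidden layer. We call the pair *ordered* in those layers.

Delete all layers within distance three of $1$, of $N$, or of the first layer at which some pair has $\|e_l\|>2\kappa_l\|e_{l-1}\|$. Boundedly many *runs* of consecutive layers remain. On a run and the three layers to either side, each pair is either ordered or *tied*, meaning that $\|e_l\|\le2\kappa_l\|e_{l-1}\|$ throughout.

Fix a run. Its *clusters* are the connected components of the graph of tied pairs. The profile is constant on each cluster. Let $\xi_l$ be the sum of $\|e_l\|$ over tied pairs. It bounds the cluster diameters, and $\xi_l\le2\kappa_l\xi_{l-1}$. Since $\xi_{l-1}=o(1)$,
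$$\xi_l=o(\sqrt{V_l}),\qquad\xi_{l+1}=o(V_l).\tag{B.3}$$

No outside sample lies between two tied samples. Otherwise their difference would be a sum of two vectors satisfying (B.2), and could not contract. Hence the clusters are linearly ordered, and every $\zeta_j$ increases strictly from one cluster to the next. Choose a representative in each cluster. A *gap* is a pair of consecutive representatives.

### B.3 An Almost Conserved Slack

The *type* $\tau$ of a proper neuron records the cluster $P$ of its kink and whether it is a floor or a ceiling. Let $p$ represent $P$. Let $S$ be the set of samples above $P$ for a floor, and below $P$ for a ceiling. Define
$$\Phi_{\tau,l}=1-\sum_{i\in S}\langle\delta_{l,i},z_{l,i}-z_{l,p}\rangle.$$
Put $g_i=W_{l+1}^\top\delta_{l+1,i}$. Then
$$\Phi_{\tau,l}-\Phi_{\tau,l+1}=\sum_jz_{l,p}[j]\sum_{i\in S}g_i[j]\big(D_{l,i}[j]-D_{l,p}[j]\big).$$
If the kink of $j$ lies outside $P$, the last factor vanishes on all of $S$ or on all of its complement. The corresponding sum over all $i$ is zero by (A.1), so such neurons contribute nothing. Over the remaining neurons, $\sum_j z_{l,p}[j]^2\le C\xi_l^2$. The difference is therefore $O(\xi_l)$.

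Let $\Phi_\tau$ be the value just after the run. Summing a geometric series and using (B.3), we obtain on the run
$$\Phi_{\tau,l+1}=\Phi_\tau+O(\xi_{l+1})=\Phi_\tau+o(V_l).\tag{B.4}$$
Also $\Phi_{\tau,l+1}=1-M_l(\chi_\tau)+o(1)$. So every type occurring in the run has $\Phi_\tau=o(1)$. By (A.5), floors and ceilings of the run never have kinks at the same profile value.

Write $m_l(\perp\tau)$ for the mass of the neurons in layer $l$ that conflict with $\tau$.

### B.4 The Convexity Inequality

**Lemma B.1.** For every type $\tau$ occurring in the run and every layer $l$ of the run,
$$\Phi_\tau\ge m_l(\perp\tau)+\tfrac12\sum_{j\text{ of type }\tau}m_jr_j^2-o(V_l).\tag{B.5}$$

*Proof.* By symmetry, let $\tau$ be a floor type. For a vector-valued function $\psi$ on the sample, write $[\psi]=\sum_i\langle\delta_{l+1,i},\psi(i)\rangle$. Then $[a_j\varphi_j]=1$, and
$$1-\Phi_{\tau,l+1}=\sum_jm_j\big[a_j\mathbf 1_S(\varphi_j-\varphi_j(p))\big].$$
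Conflicting neurons contribute zero. A floor with its kink above $P$ contributes $m_j$.

Let $\mathcal A$ consist of the other neurons: floors with kinks in or below $P$, and ceilings with kinks above $P$. It contains all full neurons, so its mass $\bar m$ is $1-o(1)$. For $j\in\mathcal A$, put $\psi_j=\zeta_j-\varphi_j(p)$. The function $\mathbf 1_S(\varphi_j-\varphi_j(p))$ equals $\mathbf 1_S\psi_j$ for a floor and $\mathbf 1_S\psi_j+\varphi_j-\zeta_j$ for a ceiling. By (B.1), $[a_j(\varphi_j-\zeta_j)]=(\frac12+o(1))r_j^2$. Thus
$$\Phi_{\tau,l+1}=m_l(\perp\tau)+\bar m-Q-(\tfrac12+o(1))\sum_{\text{ceilings in }\mathcal A}m_jr_j^2,\qquad Q=\sum_{\mathcal A}m_j[a_j\mathbf 1_S\psi_j].\tag{B.6}$$

We compare $Q$ with the value of a single test neuron. Let $\bar a,\bar w,\bar\psi$ be the mass-weighted averages over $\mathcal A$, and put
$$T_\tau=\sum_{i\in S}\delta_{l+1,i}(h_{l-1,i}-h_{l-1,p})^\top=u_{l+1}u_{l-1}^\top+o(1).$$
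We have $\psi_j(p)=0$ unless the kink lies in $P$, so $\sum m_j\psi_j(p)^2\le C\xi_l^2$. Using $\sum_{\mathcal A}m_j(a_j-\bar a)=0$, we get
$$Q-\bar m[\bar a\mathbf 1_S\bar\psi]=\sum_{\mathcal A}m_j(a_j-\bar a)^\top T_\tau(w_j-w_*)+O(\xi_l\sqrt{V_l})=o(V_l).$$

The function $\bar\psi$ is affine in $h_{l-1}$ with gradient $\bar w$. It is positive on $S$ and negative below $P$. On $P$ itself, floors have $\zeta_j\le\varphi_j$, the ceilings in $\mathcal A$ have $\zeta_j=\varphi_j$, and neurons outside $\mathcal A$ vanish. Therefore, for $i\in P$,
$$\bar m\bar\psi(i)\le\sum_jm_j(\varphi_j(i)-\varphi_j(p))=\langle a_*,z_{l+1,i}-z_{l+1,p}\rangle+O(\xi_l\sqrt{V_l})=o(V_l).$$
This one-sided estimate involves the cluster size *after* the layer, which is why (B.3) suffices. It gives $\mathbf 1_S\bar\psi=\sigma(\bar\psi)+o(V_l)$. Now (A.2) yields
$$Q\le\tfrac{\bar m}2\big(\|\bar a\|^2+\|\bar w\|^2\big)+o(V_l)=\bar m-\tfrac12\sum_{\mathcal A}m_jr_j^2+o(V_l).$$
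The last step is the variance identity, together with $\|\bar a-a_*\|^2+\|\bar w-w_*\|^2=o(V_l)$. That bound follows from Cauchy–Schwarz, since the proper mass is $o(1)$.

In (B.6) the ceiling terms now cancel up to $o(V_l)$. Apply (B.4). ∎

### B.5 Positive Slack Forces Conflicts

Fix a large constant $K_1$. If a type occurs in an interval of layers, but in fewer than $K_1$ of them, delete those layers. Repeat in each remaining interval. Each step of this recursion removes a type, so boundedly many layers are deleted.

Let $I$ be a remaining interval, and let $\mathcal T$ be its set of types. Each of them occurs in at least $K_1$ layers of $I$. We claim that $V_l=0$ on $I$, which will prove the theorem. This is clear if $\mathcal T$ is empty. Otherwise put
$$\Phi=\max_{\tau\in\mathcal T}\ \min\{\Phi_{\tau'}:\tau'\in\mathcal T,\ \tau'=\tau\text{ or }\tau'\text{ conflicts with }\tau\}.$$
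Call $\tau$ *good* if $\Phi_\tau\le\Phi$. Every other type conflicts with a good one. By (B.5), in each layer of $I$:

- a good type contributes at most $2\Phi+o(V_l)$ to $V_l$;
- any other type has mass at most $\Phi+o(V_l)$.

Hence $V_l\le C\max(\Phi,0)$. It remains to exclude $\Phi>0$.

Assume $\Phi>0$. After the first four layers of $I$, contraction gives $\xi_l=o(\Phi^2)$. From now on, stay at least ten layers away from both endpoints of $I$.

**The slack of a present type.** Let $j$ have type $\tau$. By (A.3), estimate (B.1) applies to $T_\tau$ and $j$, with $\xi=\xi_{l-1}$. Also $Q=\sum_{\mathcal A}m_ka_k^\top T_\tau w_k+O(\xi_l)$. So (B.6) gives
$$\tfrac13r_j^2-V_l-o(\Phi)\le\Phi_\tau-m_l(\perp\tau)\le2r_j^2+2V_l+o(\Phi).\tag{B.7}$$
Neurons of good type thus have $r_j^2=O(\Phi)$ and total mass $o(1)$. The other proper neurons have $r_j=o(1)$ and total mass $O(\Phi)$. Consequently $V_l=o(\Phi)$.

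**A deviation requires a neighboring conflict.** Let $A_j$ be the set of gaps above the kink of a floor $j$, or below the kink of a ceiling $j$. For a full neuron, this is the set $A_*$ of all gaps.

Take $j$ in layer $l$ and $k$ in layer $l-1$. For a gap $g$, let $c_g$ be the sum of $\delta_{l+1,i}$ over the clusters above it, and let $d_g$ be the increment of $h_{l-2}$ across it. Summation by parts in (A.3) gives
$$\rho_{jk}=\sum_{g\in A_j\cap A_k}\langle a_j,c_g\rangle\langle w_k,d_g\rangle+O(\xi_{l-2})=\mu(A_j\cap A_k)+O(r_j+r_k+\xi_{l-2}).$$
Here $\mu$ is the additive set function obtained by using the full directions of the two layers in place of $a_j,w_k$.

Full neurons have mass at least $\frac12$. So $|\rho_{j*}-\rho_{**}|\le2r_j$ and $|\rho_{*k}-\rho_{**}|\le2r_k$. It follows that $\mu(A_j)$ and $\mu(A_k)$ both equal $\mu(A_*)+O(r_j+r_k+\xi_{l-2})$. If $j,k$ do not conflict, then $A_j,A_k$ are nested or cover $A_*$. Inclusion–exclusion therefore gives
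$$\rho_{jk}=\rho_{**}+O(r_j+r_k+\xi_{l-2}).$$

Since $w_j[k]=\sqrt{m_k}\rho_{jk}$, the proper coordinates of $w_j-w_*$ have squared norm at most
$$Cm_{l-1}(\perp\tau)+o(r_j^2)+CV_{l-1}+o(\Phi).$$
The full parts of $w_j$ and $w_*$ are positive multiples of one vector, with lengths near one fixed by normalization. So the same bound holds for $\|w_j-w_*\|^2$. Apply the argument to $a_j$ using layer $l+1$, and combine with (B.7). Whenever $\tau$ occurs in layer $l$,
$$\Phi_\tau\le C\big(m_{l-1}(\perp\tau)+m_l(\perp\tau)+m_{l+1}(\perp\tau)\big)+o(\Phi).\tag{B.8}$$

Choose $\tau$ attaining the maximum that defines $\Phi$. This type, and every type of $\mathcal T$ conflicting with it, has slack at least $\Phi$. By (B.8), within one layer of each occurrence of $\tau$ there is a conflicting type $\tau'$ of mass at least $c\Phi$. Apply (B.8) again, to $\tau'$.

We obtain a *site*: two conflicting types, each of mass at least $c\Phi$, in one layer or in two consecutive layers. For $K_1$ large enough there are $(n+2)^2+1$ sites, with at least two unused layers between any two.

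### B.6 Many Conflicts Lower the Norm

Give each site $s$ a parameter $\alpha_s$. Add $\alpha_s$ to the mass of each of its two types. Subtract $\alpha_s$ from the full mass in each layer that it occupies. Masses are changed by scaling incoming and outgoing weights equally, uniformly within a group. This is possible for $|\alpha_s|\le c\Phi$.

Keep the gates on all gaps fixed, from the first site to the end of the window. These gates are realized by an actual ReLU network. Indeed, the matrices and their normalized rows change by $o(1)$, so the induction after (B.2) still makes every preactivation strictly increasing along the representatives. Choose each bias to place the zero at its former relative position in its gap. Use the last bias to fix the output of the first representative.

Let $\Gamma_g(\alpha)$ be the output increment across gap $g$, and let $\ell_g$ be its profile length. Both $\Gamma_g$ and $\Pi^2$ are polynomials of bounded degree. Their coefficients are within $o(1)$ of those of
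$$\ell_gu_N\prod_s(1-\alpha_s)^{k_{sg}}\qquad\text{and}\qquad\prod_{\text{one-layer sites}}(1+\alpha_s)^2\prod_{\text{two-layer sites}}(1-\alpha_s^2).\tag{B.9}$$
For a one-layer site, $k_{sg}$ is $1$ if neither type is active on $g$ and $0$ otherwise. For a two-layer site, these values are $2$ and $1$.

To verify this, first let $\ell_g>0$.

- Differentiating in the mass of one group replaces $W_{l+1}G_lW_l$ by an average of $G_l[j]a_jw_j^\top$. Up to $o(1)$, this is $u_{l+1}u_{l-1}^\top$ if the group is active on $g$, and zero otherwise.
- Differentiating in groups from layers $l,l+1$ replaces the product of three weight matrices by an average of $G_{l+1}[j]G_l[k]\rho_{jk}a_jw_k^\top$. Lemma A.2 evaluates it.
- The unvaried products between sites have norm at most one. By (A.4), they carry their initial $u$ to their final $u$ up to $o(1)$, whatever their length.

If $\ell_g=0$, the input increment is $o(1)$, and so are all coefficients. The formula for $\Pi^2$ follows from $\|W_l\|_F^2=\sum m_jm_k\rho_{jk}^2$ and Lemma A.2.

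Now set $\alpha_s=1-e^{-\varepsilon v_s}$. Choose a unit vector $v$ such that all $\Gamma_g$ and $\log\Pi$ have zero derivative at $\varepsilon=0$, and such that $\sum_sk_{sg}v_s=0$ for every $g$. Each $\Gamma_g$ takes values in the column space of $W_N$, which has dimension at most $n+2$ by (A.1). There are thus at most $(n+2)^2$ linear conditions, and $v$ exists.

Along this curve, the first model in (B.9) is constant. A site contributes $\varepsilon v_s-\varepsilon^2v_s^2$ or $-\frac12\varepsilon^2v_s^2$ to the model for $\log\Pi$, up to $O(\varepsilon^3)$. Take $\varepsilon=c\Phi=o(1)$. The outputs at the representatives change by $o(\varepsilon^2)$, while $\Pi\le1-\varepsilon^2/4$.

In both networks, every other output lies within $o(\Phi^2)$ of its representative's output. This contradicts (2). Hence $\Phi\le0$, and Theorem 5.2 follows. ∎

### B.7 Proof of Corollary 5.3

Let a network have error $e$ and $J\le1$. The Lipschitz bound between the two ends gives
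$$\Pi\ge1-o(1)-(2+o(1))e/\Delta.$$
Since $\Pi+4e/\Delta\le1$, we get $e=o(1)$ and $\Pi=1-o(1)$. Minimizers exist by Appendix A.1.

By the triangle inequality, a minimizer rescaled to unit layer norms satisfies (2). It is therefore an $o(1)$-window. Take $K=2K_0+4$, where $K_0$ bounds the number of layers deleted above. Then $V_l=V_{l+1}=0$ for some $l\le K-2$, which proves (a).

These two hidden layers apply nondecreasing scalar maps to $\langle w_*,h_{l-1}\rangle$. Let $T$ be the interval spanned by the sample values of this scalar. On $T$, the derivative of the composite map is a convex combination of indicators of intervals, possibly empty. Pairs of full neurons give $\mathbf 1_T$ a weight of at least $\frac12$. The identity
$$\mathbf 1_{[a,b]}+\mathbf 1_T=\mathbf 1_{[a,\infty)}+\mathbf 1_{(-\infty,b]}\qquad\text{on }T$$
turns this into a nonnegative combination of half-line indicators of total weight at most one. One hidden layer realizes that combination without increasing $\Pi$. So $J_{N-1}\le J_N$, and (b) follows by induction. ∎

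## C Proof of Theorem 5.4

We use the Łojasiewicz inequality [17, Corollary 2.6.7]. If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|\le C|f|^\nu$ for some $C,\nu>0$.

**Lemma C.1 (Robust rigidity).** There are $C,\nu>0$ with the following property. Let inputs and scalar targets be $\eta_1$-close to a sharp profile. Let a network of depth $2K$ have layer norms in $[\frac34,1]$, and suppose that $J\le1$ and $J\le J_{2K}+\epsilon$. Then
$$\min_{2\le l\le K}\kappa_l\le C\epsilon^\nu.$$

*Proof.* We may take $\epsilon$ small. Center the inputs and targets, represent the inputs in $\mathbb R^{n+2}$, and apply Proposition 3.2(a). The error is unchanged, so $\Pi$ falls by at most $\epsilon$. The discarded part of each matrix thus has Frobenius norm $O(\sqrt\epsilon)$, and $\kappa_l$ changes by $O(\sqrt\epsilon)$.

The reduced network lies in a fixed compact semialgebraic set $\Theta$, given by widths $(n+2)^2$, layer norms in $[\frac12,1]$ and bounded biases. By Appendix B.7, we may take $\Theta$ to contain a minimizer too. So $J_{2K}=\min_\Theta J$, which is continuous and semialgebraic in the data.

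Consider all triples of centered inputs, centered targets and a network in $\Theta$ that satisfy the closeness condition and $J\le1$. They form a compact semialgebraic set. By Corollary 5.3(a), $\min_{2\le l\le K}\kappa_l$ vanishes wherever $J-J_{2K}$ does. Apply the Łojasiewicz inequality, taking $\nu\le\frac12$. ∎

**Lemma C.2 (An exact bottleneck).** There is $N_1$ such that, for small $\eta$, every mergeable $\eta$-window as in Theorem 5.4 of depth $N_1$ contains a rank-one matrix.

*Proof.* Put $A=\lceil3/\nu\rceil$, $q=(A+2)K$ and $N_1=q+K$. These are fixed before $\eta$ is chosen, so errors of size $o(1)$ may be summed over all layers. Define
$$\epsilon^2=\prod_{l=2}^q\kappa_l.$$
Then $\epsilon=o(1)$, and we must show $\epsilon=0$. We describe the left end; the right end is symmetric.

*Step 1: an almost innermost sample.* Call a neuron *relevant* if it is a ceiling, or a floor with its kink at the left end. All other neurons vanish on the left end. No ceiling has its kink there, since $M_l(\chi_j)=1+o(1)$. So relevant neurons never conflict, and Lemma A.2 makes all weights between them positive through layer $q$.

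Let $\mathcal K$ be the cone generated by the vectors $a_k$ of the relevant neurons in layer $q-1$. Its generators are $u_q+o(1)$, and their relevant coordinates are positive.

For two samples of the left end, write $e_q=Be_1$, where
$$B=W_qG_{q-1}W_{q-1}\cdots W_2G_1$$
and the gates are supported on relevant neurons. The columns of $B$ lie in $\mathcal K$. Hence $B^\top B$ is entrywise nonnegative. By Perron–Frobenius, either $B=0$ or a top left singular vector of $B$ lies in $\mathcal K$. Also
$$s_2(B)^2\le\|\wedge^2B\|\le\epsilon^2.$$
Therefore $e_q$ is within $O(\epsilon)$ of $\mathcal K$ or of $-\mathcal K$.

Choose $i_-$ in the left end to maximize $\langle u_q,z_{q,i}\rangle$. For every $i$ in that end,
$$z_{q,i_-}-z_{q,i}\in\mathcal K+O(\epsilon).\tag{C.1}$$

*Step 2: removing the end kinks.* In layers $1,\dots,q$, replace the activation of each neuron with a kink at either end by the identity. Denote the new signals by $\tilde z,\tilde h$. Interior samples are unaffected. End samples move by $o(1)$, so they cross no remaining kink.

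For $i$ in the left end, induction and positivity of the weights show that $h_{l,i}-\tilde h_{l,i}$ is nonnegative and supported on relevant neurons. Thus $z_{q,i}-\tilde z_{q,i}\in\mathcal K$.

Let $G$ be the projection onto the relevant coordinates of layer $q$. Then $\tilde h_{q,i}=G\tilde z_{q,i}$. Each relevant floor has zero preactivation at some sample of the left end, so (C.1) gives $h_{q,i_-}=Gz_{q,i_-}+O(\epsilon)$. Altogether,
$$h_{q,i_-}-\tilde h_{q,i}\in G\mathcal K+O(\epsilon).\tag{C.2}$$
The generators of $G\mathcal K$ are again $u_q+o(1)$.

*Step 3: a bottleneck in the last $K$ layers.* Keep only $i_-$, its analogue $i_+$ and the interior samples. Their profile is sharp. Minimize $J$ at depth $K$, with inputs $h_{q,i}$ and targets $z_{N_1,i}$.

By Corollary 5.3, a minimizer factors at a rank-one matrix as $R\circ E$, where $E$ is scalar-valued and $\Pi(E)=1$. If $\beta=\Pi(R)$ and the error is $e_0$, then $\beta+\Lambda e_0\le1$.

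Prepare this minimizer as in Appendix A, and give the full neurons of $E$ the identity activation. Its other kinks are interior and have mass $o(1)$. So $E$ is affine on balls of a fixed radius around $h_{q,i_\pm}$, with gradient $u_q+o(1)$ after a choice of sign.

Put $F=E\circ\tilde h_q$ and $e_\pm=E(h_{q,i_\pm})$. By (C.2),
$$F\le e_-+C\epsilon\ \text{ on the left end},\qquad F\ge e_+-C\epsilon\ \text{ on the right end}.$$
The interior values of $F$ lie between $e_-$ and $e_+$.

Let $F'$ be any scalar network of depth at most $q-2$, and put $e=\max_i|F'(x_i)-F(x_i)|$. Follow $F'$ by clipping to $[e_-,e_+]$ and then by $R$, padding to depth $N_1$. Mergeability, with $\pi$ sending the ends to $i_\pm$, gives
$$\beta\Pi(F')+\Lambda\big(e_0+\beta(e+C\epsilon)\big)\ge1\ge\beta+\Lambda e_0.$$
Hence
$$\Pi(F')+\Lambda e\ge1-C\epsilon.\tag{C.3}$$

*Step 4: the bootstrap.* Add the two inputs $x_{i_-}-u_0$ and $x_{i_+}+u_0$, with profile values one unit beyond the ends. The extended profile is sharp. In $F$, the nonlinear neurons have mass $o(1)$ per layer, and each matrix is $o(1)$-close to its rank-one model. So all layers of $F$ are $o(1)$-close to the extended profile. Use the values of $F$ as targets.

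Fix $p\in\{0,K,\dots,(A-1)K\}$. By Corollary 5.3, the part of $F$ after layer $p+K$ can be replaced by a minimizer of depth $K$ with $J\le1$ and equal layer norms. Precede it by layers $p+1,\dots,p+K$ of $F$. This gives a network of depth $2K$ on the inputs $\tilde h_{p,i}$, with $J\le1$.

Any competitor for this problem can be preceded by the first $p$ layers of $F$. Since $p+2K\le q-2$, inequality (C.3) gives $J_{2K}\ge1-C\epsilon$. Lemma C.1 yields
$$\min_{2\le l\le K}\kappa_{p+l}\le C\epsilon^\nu.$$
Multiply over the $A$ blocks. All other factors in $\epsilon^2$ are at most one, so
$$\epsilon^2\le C\epsilon^{A\nu}\le C\epsilon^3.$$
As $\epsilon=o(1)$, we conclude that $\epsilon=0$. ∎

*Proof of Theorem 5.4.* Take $K_2=2N_1+K+K_0+3$, and assume $N>K_2$. By Lemma C.2, there are rank-one matrices $W_p,W_{p'}$ with $p\le N_1$ and $p'>N-N_1$. Factor both into unit vectors. Between the two factorizations lies a network $F$ with scalar inputs and outputs, unit layer norms and depth at least $K+3$.

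Keep the interior samples and, from each end, the sample whose scalar input is innermost. Their profile is sharp. With the values of $F$ as targets, $J(F)=1$. By Corollary 5.3(b), some $F'$ of depth $K$ has $J(F')$ at most the minimum of $J$ at the depth of $F$.

Precede $F'$ by clipping to the interval between the two retained end inputs. This merges each end exactly with its retained sample. Pad the result and substitute it for $F$. Mergeability gives $J(F')\ge1$.

Thus $F$ itself minimizes $J$ on the reduced sample. By Corollary 5.3(a) and Theorem 5.2, it has at most $K_0$ unaligned interfaces. The window therefore has at most $K_0+2N_1$. Padding by one layer fewer gives the required network of depth $N-1$. ∎

## D Proofs of the Main Results

*Proof of Theorem 4.1.* By Proposition 3.2(a), a solution of (1) maximizes $\mathrm{mar}/\Pi$ over all widths. Rescale the inputs and the network so that $\mathrm{diam}=1$ and all $\|W_l\|_F=1$. The margin is then $\gamma_L\ge\gamma_*:=\mathrm{sep}/(3n^4)$. Distances never increase, so differently labeled samples are at distance at least $\gamma_*$ in every layer.

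Define
$$\Delta_0=\gamma_*,\qquad\Delta_{k+1}=\frac{\min\{\Delta_k,\eta_2(n,\Delta_k)\}}{4n},$$
and let $\eta'>0$ be small in terms of $n$ and $\gamma_*$.

The sum of all pairwise distances starts below $n^2$. Take a maximal segment of layers over which it falls by at most $\eta'$, skip the next layer, and repeat. At most $n^2/\eta'$ layers are skipped.

The first matrix of a segment has top singular value at least $1-\eta'/\gamma_*$, so it is nearly of rank one. For small $\eta'$, the inputs and outputs of the segment are therefore $\Delta_n$-close to a list of reals. Among the $n$ intervals $[\Delta_{k+1},\Delta_k)$ with $k<n$, one contains none of the $n-1$ consecutive gaps of this list. Collapse the gaps below that $\Delta_{k+1}$ to zero.

This gives a profile for $\Delta=\Delta_k$, of diameter at most $2$. The segment is $\frac12\min\{\Delta_k,\eta_2\}$-close to it. In particular, equal profile values imply equal labels.

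Replace the segment by a network $\theta'$ of the same depth. Suppose each of its outputs is within $e$ of the old output of a sample with the same profile value. The later layers are $1$-Lipschitz, so the new margin is at least $\gamma_L-2e$. Optimality gives
$$\gamma_L-2e\le\gamma_L\Pi(\theta').$$
Since $\Lambda=4/\Delta_k\ge2/\gamma_L$, the segment is a mergeable window.

Theorem 5.4 bounds the number of unaligned interfaces in each segment. Each skipped layer accounts for at most two more. The total depends only on $n$ and $\gamma_*$. ∎

*Proof of Corollary 4.2.* For $L\ge L_0$, some segment is longer than the corresponding $K_2$. Inserting a scalar identity layer at its rank-one matrix gives $\gamma_{L+1}\ge\gamma_L$.

Now substitute the shorter network $\theta'$ of Theorem 5.4. It is nonconstant, since a constant network would have $\Lambda e>1$. The new margin is at least
$$\gamma_L(1-\Lambda e)\ge\gamma_L\Pi(\theta').$$
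So $\gamma_{L-1}\ge\gamma_L$. These two inequalities hold for all $L\ge L_0$, which proves the claim. ∎

*Proof of Corollary 4.3.* Take a solution $f$ at depth $L-2$, with widths at most $n^2$. Clip $(f_1-f_2)/\sqrt2$ to $[-1/\sqrt2,1/\sqrt2]$ using two scalar layers, call the result $g$, and output $(g,-g)/\sqrt2$.

The margin is one, $\Pi$ has not increased, and the last hidden layer is constant on each class. Since $\gamma_L=\gamma_{L-2}$, equalizing the layer norms and padding with zero neurons gives a solution of (1). ∎
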